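# Periodic miss storms under leave-copy-down: Che's approximation can fail for two LRU caches in tandem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che's approximation replaces the eviction time of each cache by a constant. We prove that it can fail, in steady state, for two LRU caches in tandem with leave-copy-down replication and i.i.d. requests. For every $K$ we give a popularity law with two classes of objects, and proportions for the two caches, with the following property. When catalogue and caches are scaled up together, the constant-timer model has a unique solution, but the true rate of requests missing both caches exceeds its prediction by a factor $K$. The network oscillates: the eviction time of the second cache follows a sawtooth, and misses arrive in short, almost periodic storms. The proof concerns the exact Markov chain. The examples are extreme: the first cache is much larger than the room available to its misses in the second, and the overall miss probability is very small, so the error is a relative one.

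## I. Introduction and paper contributions

Much of cache performance analysis rests on one idea, due to Fagin [2] and to Che, Tung and Wang [3]. In a large cache, the time for which an unrequested object survives should be nearly constant. Objects can then be studied one at a time, and the constant is recovered from the capacity constraint. Martina, Garetto and Leonardi [1] proposed this *decoupling principle* as a common basis for many policies and for cache networks. Among the replication strategies they compared on chains and trees, leave-copy-down (LCD) performed best.

For one LRU cache the principle is a theorem. With finitely many popularity classes in fixed proportions, the predicted miss rate has vanishing relative error as the system grows, however skewed the classes are [4], [5]. For LCD we know of no such result. Existing models [1], [6] refine the dependence between the copies of one object, and take constant eviction times for granted. LCD, however, contains a feedback loop even on a tandem. The first cache decides which requests the second sees, and the second decides which objects the first admits.

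We show that this loop can invalidate the principle. For an explicit family of LCD tandems under the Independent Reference Model, we prove that:

i) the true load on the repository exceeds the predicted load by an arbitrarily large factor, both for the equations of [1] and for the model in which constant eviction times are the *only* approximation;

ii) the real network oscillates, although its input is i.i.d. and the latter model has a unique fixed point;

iii) the oscillation is the steady-state behaviour, and does not depend on a special initial condition.

To our knowledge, this is the first proof that decoupling can fail for an LCD hierarchy. We make no claim about Zipf popularity, for which the simulations in [1] show excellent agreement.

## II. System assumptions

### A. Traffic model

Objects have unit size. Object $m$ is requested according to a Poisson process of rate $\lambda_m$, independently of the others. This is the Independent Reference Model (IRM). The *age* of an object is the time since its last request.

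### B. Replication strategy

There are two LRU caches, of sizes $C_1$ and $C_2$. Every request goes to cache 1. If the object is there, it is refreshed there. Otherwise the request is *forwarded* to cache 2, and LCD applies:

- If the object is in cache 2, it is refreshed there and a copy is inserted in cache 1.
- If not, it is fetched from the repository and inserted in cache 2 only.

Thus cache 2 holds the $C_2$ distinct objects most recently forwarded. Its *eviction time* $\tau_2(t)$ is the time since the oldest of them was last forwarded.

The two ordered lists form a finite Markov chain. We take any stationary version, indexed by $t\in\mathbb R$, with law $\mathbb P$. Our catalogues have more than $C_1+C_2$ objects, so both caches are full. The *load* $\Phi$ is the mean rate of requests reaching the repository. A bound on $\Phi$ for all stationary laws also bounds the long-run load from every initial state.

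### C. Popularity law and cache sizes

Let $\varepsilon\in(0,1/10)$, let $\delta$ be the reciprocal of a large integer, and put
$$\lambda=\delta^{-4},\qquad \kappa=\delta^2 .$$
The scale $N$ is a multiple of 4. The catalogue has $W=\lceil e^{\lambda}N\rceil$ **hot** objects of rate $\lambda$ and $N/\kappa$ **cold** objects of rate $\kappa$. The cache sizes are
$$C_1=W+c_0,\quad\text{where } c_0=\lceil(\tfrac12+\varepsilon)\kappa N\rceil,\qquad C_2=4N .$$
We fix $\varepsilon$, then $\delta$, and then let $N\to\infty$. This is the usual large-cache scaling, with fixed rates and fixed proportions.

## III. The Che approximation

In the **timer model**, cache $i$ keeps an object for a constant time $T_i$ after inserting or refreshing it. Each object can then be analysed exactly, by a cycle argument between its successive insertions in cache 1.

Let $S_m>T_1$ be the time from such an insertion to the next forwarded request. On average this takes $e^{\lambda_mT_1}$ requests. With probability $g_m=\Pr(S_m>T_2)$ the copy in cache 2 has expired. In that case requests go to the repository until two consecutive ones are less than $T_2$ apart. The mean numbers of repository requests and of all requests in a cycle are therefore
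$$\omega_m=\frac{g_m}{1-e^{-\lambda_mT_2}},\qquad D_m=e^{\lambda_mT_1}+\omega_m .$$
A cycle has mean length $D_m/\lambda_m$, so the occupancy probabilities are
$$p_{\rm in}(1,m)=\frac{e^{\lambda_mT_1}-1}{D_m},\qquad p_{\rm in}(2,m)=\frac{\lambda_m\mathbb E\min(S_m,T_2)+g_m}{D_m}.\tag{1}$$
If $T_2\le T_1$, then $g_m=1$ and the last numerator is $1+\lambda_mT_2$. The timers are determined by
$$\sum_m p_{\rm in}(i,m)=C_i,\qquad i=1,2.\tag{2}$$

The analysis of LCD in [1, Sec. V-C] uses (2) with simpler formulas. Write $p=p_{\rm in}(1,m)$, let $h$ be the hit probability at cache 2, and let $\bar\lambda_m=\lambda_m(1-p)$ be the forwarded rate. With $a_1=\bar\lambda_m\min(T_1,T_2)$ and $a_2=\bar\lambda_m(T_2-T_1)^+$, the formulas are
$$\begin{gathered}p=(1-e^{-\lambda_mT_1})\,[\,p+(1-p)h\,],\qquad p_{\rm in}(2,m)=1-e^{-\bar\lambda_mT_2},\\ h=(1-e^{-a_2})e^{-a_1}+1-e^{-a_1(1-h)} .\end{gathered}\tag{3}$$

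Both versions predict a moderate load for our system, as shown in Appendix A.

**Proposition 1.** *For every $\varepsilon\in(0,1/10)$, all small $\delta$ and all large $N$, equations (1)–(2) have exactly one solution. It satisfies $1/4<T_2<3/4$ and predicts a load of at most $16N$. Every solution of (2)–(3) that treats objects of equal rate alike predicts a load of at most $41N$.*

## IV. The exact tandem

### A. The feedback loop

We first describe the mechanism informally. Cache 1 has room for all hot objects and $c_0$ cold ones. Very many hot objects have age slightly below 1, and almost none have age slightly above 1. Hence hot objects are displaced when more than $c_0$ cold objects have been admitted during the last unit of time.

A displaced hot object returns after two requests. It passes through cache 2 and usually displaces another hot object. A small excess of cold objects in cache 1 thus sends a large stream through cache 2. This stream removes the cold objects from cache 2, which stops their admission to cache 1.

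After such a flush, the number of cold objects in cache 2 grows like $Nt$, so they enter cache 1 at rate $\kappa Nt$. Admissions over the last unit of time reach $c_0$ at $t=1+\varepsilon$. At that moment cold objects enter cache 1 at a rate near $\kappa N$, but leave it at a rate near $\varepsilon\kappa N$. The excess builds quickly and drains slowly, and the resulting storm is much larger than a flush requires.

**Theorem 1.** *For every $K\ge1$ there is $\varepsilon_0\in(0,1/10)$ with the following property. Given $\varepsilon\in(0,\varepsilon_0)$ and $\zeta\in(0,1/10)$, fix any sufficiently small $\delta$ and let $N\to\infty$. Under any stationary law, with probability tending to one, there are times $s_0<s_1<\dots<s_k$, with $s_0\le0$ and $s_k\ge\exp(\delta^3N)$, such that for all $j<k$:*

*i) $|s_{j+1}-s_j-(1+\varepsilon)|\le\zeta$;*

*ii) $|\tau_2(t)-(t-s_j)|\le\zeta$ for $s_j\le t\le s_{j+1}-\zeta$;*

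*iii) the repository receives at most $2N$ requests in $(s_j+\zeta,\,s_{j+1}-\zeta]$, and at least $3KN$ in $(s_{j+1}-\zeta,\,s_{j+1}]$.*

*Consequently $\Phi\ge KN$ for all large $N$.*

The next three subsections prove the theorem. The lemmas are proved in Appendices B–E.

### B. Estimates for the two caches

Put $n=\delta^3N$, so that $\kappa N=n/\delta$. A *cold hit* is a request for a cold object served by either cache. We use the following notation.

- $A(s,t]$ is the number of cold hits in $(s,t]$. Its intensity $a(t)$ is $\kappa$ times the number of distinct cold objects cached.
- $Z(t)=\big(A(t-1,t]-c_0\big)/n$ is the scaled excess of recent cold hits.
- $U(t)$ is the number of hot objects outside cache 1. Cache 1 holds $c_0+U(t)$ cold objects, so $U\le N/\kappa$.
- $Nx(t)$ is the number of cold objects in cache 2.
- $J(s,t)=(\delta n)^{-1}\int_s^tU(r)\,dr$. Forwarded hot requests in $(s,t]$ have compensator $\lambda\int_s^tU=NJ(s,t)$.

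In the lemmas, times range over an arbitrary fixed bounded window, $\delta$ is small, and $N$ is large given $\delta$. The symbol $o(1)$ denotes a term bounded, uniformly over the window, by a deterministic function of $\delta$ that tends to zero. We use $o(n)$ and $o(N)$ likewise. A statement holds *with overwhelming probability* (w.o.p.) if
$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \frac1n\log\mathbb P(\text{it fails})=-\infty .$$
By a diagonal argument, it suffices to check this with an arbitrary fixed tolerance in place of each $o(1)$.

Call the eviction of a hot object from cache 1 *early* if its age is at most $1+\delta^2$, and *late* otherwise.

**Lemma 1.** *W.o.p.:*

*i) no object leaves cache 1 at an age below $1-\delta^2$, and there are $o(n)$ late evictions;*

*ii) $U\le8\kappa N$ and $U/n=Z^++o(1)$;*

*iii) no early eviction occurs while $Z\le-1/2$.*

**Lemma 2.** *W.o.p., for all $s<t$:*

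*i) $x(s)-(1+o(1))J(s,t)-o(1)\le x(t)\le x(s)+t-s+o(1)$.*

*ii) $x(t)\le\delta a(t)/n\le x(t)+o(1)$, and*
$$\delta Z(t)=\int_{t-1}^tx(r)\,dr-\tfrac12-\varepsilon+o(1).\tag{4}$$

*iii) Suppose $Z\le-1/2$ on $(s,t]$. Then at most $(t-s+o(1))N$ requests are forwarded in $(s,t]$, and $x(t)\ge x(s)-o(1)$. If also $t-s\le3$, then $x(t)\ge t-s-o(1)$.*

*iv) Suppose $t-s\le1/2$ and $J(s,t)\ge10$. Then $\tau_2(t)\le t-s$ and $x(t)\le t-s+o(1)$, and at least $(J(s,t)/3-4)N$ requests reach the repository in $(s,t]$.*

### C. From one flush to the next

Call $s$ a **flush** if $x(s)\le\varepsilon/2$. For a flush $s$, define
$$t^*=\inf\{t\ge s+\tfrac12:\ Z(t)\ge-1\}.$$
One flush puts the system on the linear ramp described above, whatever happened before it.

**Lemma 3.** *W.o.p., every flush $s$ satisfies*
$$1+\varepsilon-x(s)-o(1)\le t^*-s\le1+\varepsilon+o(1)$$
*and $x(t^*)\ge1$. Moreover, for each fixed $\zeta>0$, we have $Z\le-1/2$ on $(s+\zeta,t^*]$.*

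The ramp ends in a storm, which produces the next flush. This step can fail with a probability exponentially small in $n$, and the size of the exponent will matter.

**Lemma 4.** *Given $K\ge1$, there are $b$ and $\varepsilon_0$ such that the following holds for $\varepsilon<\varepsilon_0$, small $\delta$ and large $N$. Outside an event of probability at most $e^{-300n}$, the conclusions of Lemmas 1–3 hold, and for every flush $s$ the time $s'=t^*+b\delta$ satisfies $x(s')=o(1)$ and $\tau_2(s')\le b\delta$. Moreover, at least $3KN$ requests reach the repository in $(t^*,s']$.*

### D. Steady state

So far we know that the oscillation lasts exponentially long once it has started. Another regime, such as the fixed point of Proposition 1, might still last longer. We exclude this by showing that starting the oscillation is much more likely than stopping it.

Let $G$ be the event that $[0,5]$ contains a flush.

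**Lemma 5.** *For every $\varepsilon\in(0,1/10)$, small $\delta$ and large $N$, there is a probability measure $\mathbb Q$ that agrees with $\mathbb P$ up to time $0$ and satisfies $d\mathbb Q/d\mathbb P\le e^{270n}$. Under it, $\mathbb Q(G)\to1$ as $N\to\infty$.*

*Proof of Theorem 1.* Let $G^-$ be the event that $[-5,0]$ contains a flush. On the good event of Lemma 4, each flush is followed by another, between $1/2$ and $2$ time units later. Hence $\mathbb P(G^-\setminus G)\le e^{-300n}$. Stationarity gives $\mathbb P(G)=\mathbb P(G^-)$, so also $\mathbb P(G\setminus G^-)\le e^{-300n}$. By Lemma 5,
$$1-\mathbb P(G^-)=1-\mathbb Q(G^-)\le1-\mathbb Q(G)+e^{270n}\,\mathbb P(G\setminus G^-)\longrightarrow0 .$$

By stationarity, with probability tending to one there is a flush in $[-10,-5]$. Apply Lemma 4 to the first $\lceil e^n\rceil+1$ nonnegative integer translates of the window $[-10,10]$. The total failure probability tends to zero. Starting from that flush, iterate the map $s\mapsto s'$, and call the successive images $s_0,s_1,\dots$

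Each $s_j$ has $x(s_j)=o(1)$, so Lemma 3 gives i). By Lemma 3 and Lemma 2 iii), at most $2N<C_2$ requests are forwarded in $(s_j+\zeta,s_{j+1}-\zeta]$. This gives the first half of iii), and the bound $\tau_2(t)\ge t-s_j-\zeta$. Also $\tau_2(t)\le\tau_2(s_j)+t-s_j\le b\delta+t-s_j$, which completes ii). The second half of iii) is in Lemma 4.

Finally, by i), the interval $(0,2]$ contains a whole storm. Hence $2\Phi\ge3KN\cdot\mathbb P(\text{i)–iii) hold})$, and $\Phi\ge KN$ for large $N$. ∎

### E. Consequences and insights

The timer model is exact once the timers are given. Its error therefore cannot be repaired by a better treatment of the correlation between the two copies of an object. Nor is uniqueness of its fixed point evidence of validity.

The result also limits the analogy between LCD and $k$-LRU noted in [1]. The filter of 2-LRU sees every request and is unaffected by the cache it protects. Under LCD the filter sees only that cache's misses, and those misses can erase it.

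Two further consequences are proved in Appendix F. The first shows that enlarging cache 2 by a factor 16 can multiply the load by an arbitrarily large factor.

**Corollary 1.** *In the setting of Theorem 1, reducing $C_2$ from $4N$ to $N/4$ gives $\Phi\le2N$ for large $N$.*

The second shows that cache 2 need not be the smaller one, provided it also serves local users.

**Corollary 2.** *In the setting of Theorem 1, let $q$ be any positive integer, possibly depending on $\delta$. Add $qN$ objects requested directly at cache 2, each at rate $\mu$, and set $C_2=(q+4)N$. If $\mu$ is large enough given $\delta$ and $q$, then $\Phi\ge KN$ for large $N$, while the timer model has a unique solution and predicts at most $21N$.*

## V. Related work

The characteristic-time approximation originates in [2], [3]. For one LRU cache it is justified in [4], [5], [7]. Gast and Van Houdt [8] connect timer approximations of multi-list policies to transient mean-field limits. Networks with prescribed timers are analysed in [9], [10], and formula (1) is an elementary calculation of that kind. New policies continue to be modelled in the same way, most recently CLOCK [11].

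LCD tandems were modelled by Laoutaris, Che and Stavrakakis [6], and the equations (3) come from [1]. Both works assume constant eviction times and validate their models by simulation.

The closest negative result we know for cache networks is that of Rosensweig, Menasché and Kurose [12]. They exhibit networks whose long-run behaviour depends on the initial contents, and give conditions for ergodicity. Our result holds for every stationary law, so it does not rely on non-ergodicity. Cache collapse has also been studied in closed serving systems [13], where service delays affect later requests. Here the requests are entirely exogenous. Corollary 1 is a stationary IRM relative of Bélády's anomaly [14].

Outside caching, Benaïm and Le Boudec [15] and Cho, Le Boudec and Jiang [16] showed that a mean-field system with a unique fixed point can oscillate, which invalidates decoupling in steady state. Identifying the steady state by comparing the exponential costs of entering and leaving a regime is an idea of Freidlin and Wentzell [17]. We use it directly, without constructing a fluid limit or classifying its attractors.

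## VI. Conclusions

Two LRU caches with LCD can turn i.i.d. requests into almost periodic storms of misses. For the two-class systems constructed here, this is the steady-state behaviour at every sufficiently large scale, and Che's approximation underestimates the load by an arbitrarily large factor. Any exactness theorem for LCD must therefore restrict the popularity law or the cache sizes.

We have not optimized the parameters, and the proof says nothing about how often the effect occurs in practice. It remains open whether decoupling holds for LCD under Zipf popularity, or for a tandem with $C_2\ge C_1$ and no local traffic.

## Appendix

### A. Proof of Proposition 1

*Timer model.* Let $\bar U$ be the mean number of hot objects outside cache 1, and $\bar O$ the mean number of cold objects inside it. The first equation in (2) reads
$$\bar O=c_0+\bar U.\tag{5}$$
Assume (5). Since $1-p_{\rm in}(1,m)=(1+\omega_m)/D_m\ge e^{-\lambda_mT_1}$, we have $Ne^{\lambda(1-T_1)}\le\bar U\le N/\kappa$. Thus $T_1\ge0.99$.

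Suppose $T_2\le1/4$. Cold objects have $\omega_m\ge4/\kappa$, so
$$\kappa N/2\le\bar O\le N(e^{\kappa T_1}-1)/4 .$$
This forces $T_1\ge3/2$. The occupancy of cache 2 is then at most $N/4+W(1+\lambda)e^{-3\lambda/2}<N$.

Suppose $T_2\ge3/4$. Cold objects have $\omega_m\le1/(1-e^{-3\kappa/4})$, so $\bar O\ge0.7\kappa N$ and $\bar U\ge\kappa N/20$. Hot objects have $\omega_m\le2$, so
$$p_{\rm in}(2,m)\ge\frac{3\lambda}{4D_m}\ge\frac\lambda4\big(1-p_{\rm in}(1,m)\big).$$
The occupancy of cache 2 is then at least $\lambda\kappa N/80>5N$.

Every solution therefore has $1/4<T_2<3/4<T_1$, and so $g_m=1$. With $g_m=1$, the function $p_{\rm in}(1,m)$ is strictly increasing in both timers. The function $p_{\rm in}(2,m)=(1+\lambda_mT_2)/D_m$ is strictly decreasing in $T_1$ and strictly increasing in $T_2$. For $T_2\in[1/4,3/4]$, equation (5) thus defines a continuous decreasing function $T_1(T_2)\ge0.99$. Along it, the occupancy of cache 2 increases strictly from below $N$ to above $5N$. This proves existence and uniqueness.

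Each repository request starts a stay of length at least $T_2$ in cache 2. By Little's law, the load is at most $C_2/T_2\le16N$.

*Equations (3).* The first equation is equivalent to $p=(1-p)(e^{\lambda_mT_1}-1)h$. The last gives $h\le\bar\lambda_mT_2$, and $h\ge\bar\lambda_mT_2/4$ whenever $\bar\lambda_mT_2\le1/4$. For cold objects, (5) yields
$$(e^{\kappa T_1}-1)\,T_2\ge\kappa/2.\tag{6}$$
For hot objects, the capacity of cache 2 gives $W\bar\lambda_mT_2\le5N$.

If $T_1\le3$, then (6) gives $T_2\ge1/8$, so $W\bar\lambda_m\le40N$. If $T_1>3$, we use $1\ge p\ge(1-p)^2(e^{\lambda T_1}-1)\lambda T_2/4$ and (6) to get
$$(W\bar\lambda_m)^2\le\frac{8\lambda W^2}{\kappa}\,\frac{e^{\kappa T_1}-1}{e^{\lambda T_1}-1}\le\frac{8\lambda W^2}{\kappa}\,e^{-3(\lambda-\kappa)}\le N^2 .$$
Cold objects add at most $N$ to the load. ∎

### B. Proof of Lemma 1

*Concentration.* Let $\Pi$ be the increment of a counting process on a fixed interval, and $\Lambda$ the increment of its continuous compensator. Put $\Psi(v,w)=v\log(v/w)-v+w$. The exponential supermartingale gives, for $0<v<w$,
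$$\mathbb P(\Pi\ge w,\ \Lambda\le v)\le e^{-\Psi(w,v)},\qquad \mathbb P(\Pi\le v,\ \Lambda\ge w)\le e^{-\Psi(v,w)}.\tag{7}$$
The same bounds hold for a sum of independent indicators with mean $\Lambda$. They have two consequences.

- **(R1)** If $\Lambda=o(n)$, then $\Pi=o(n)$ w.o.p.
- **(R2)** W.o.p., $|\Pi-\Lambda|\le o(1)(\kappa N+\Lambda)$. This uses $\kappa N/n=1/\delta\to\infty$.

Both hold simultaneously for all intervals in the window. Indeed, every intensity is at most $N$ times a function of $\delta$. We can therefore discretize the endpoints and the value of $\Lambda/N$ on grids whose size does not depend on $N$, and the union bound does not affect the exponent. We enlarge the window without comment when an estimate refers to nearby times.

*Part i).* Put $\eta=\delta^2$ and cut the window into cells $[r,r+\eta/2]$. The number of hot objects not requested in $[r-1+\eta,r+\eta/2]$ is binomial with mean at least $Ne^{\lambda\eta/2}$. W.o.p. it exceeds $N/\kappa\ge U$. Throughout the cell, cache 1 then contains an object of age at least $1-\eta$, so no younger object is evicted.

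An object evicted late in that cell has no request in $[r-1-\eta/2,r]$. The number of hot objects with this property for some cell is binomial, with mean $O(N\eta^{-1}e^{-\lambda\eta/2})=o(n)$. Late evictions of one object are more than one time unit apart. Now apply (R1).

*Return of hot objects.* Requests are forwarded at rate at most $N+\lambda N/\kappa\le2\delta^{-6}N$. Put $\sigma=\delta^6/32$. By (R2), w.o.p. fewer than $N/4$ requests are forwarded in every interval of length $\sigma$. A forwarded object therefore stays in cache 2 for at least $\sigma$. Together with i), this shows that an object is in cache 1 after any two requests at most $\sigma$ apart.

Put $\ell=\delta^{3/2}$. The probability that a hot object has no such pair in a given interval of length $\ell$ is at most
$$\big(1-(\lambda\sigma)^2/4\big)^{\lfloor\ell/\sigma\rfloor}\le\exp(-c\,\delta^{-1/2}),$$
for an absolute constant $c>0$. At most $N/\kappa$ hot objects are outside cache 1 at time $r$, and their future requests are independent of the past. By (R1), for each $r\in\ell\mathbb Z$, only $o(n)$ hot objects stay outside throughout $[r,r+\ell]$.

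*Parts ii) and iii).* Just after an early eviction at time $r'$, every object in cache 1 has age at most $1+\eta$. The last request for each cold object there was a cold hit. Hence
$$c_0+U(r')\le A[r'-1-\eta,\ r'].\tag{8}$$

Given $t$, choose $r\in\ell\mathbb Z\cap[t-2\ell,t-\ell]$. If there is no early eviction in $(r,t]$, each hot object outside cache 1 at time $t$ either stayed outside throughout or was evicted late. Then $U(t)=o(n)$. Otherwise, apply (8) to the last early eviction, after which only late evictions increase $U$. In both cases,
$$U(t)\le\big(A[t-1-3\ell,\ t]-c_0\big)^++o(n).\tag{9}$$

Cold requests have total rate $N$, so (9) gives $U\le2N$. Then $a\le\kappa(C_2+c_0+2N)\le7\kappa N$, and (9) with (R2) gives $U\le8\kappa N$. By (R1), every interval of length $3\ell$ contains $o(n)$ cold hits. Thus (9) gives $U/n\le Z^++o(1)$, and (8) gives $Z(r')\ge-o(1)$, which is iii).

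For the lower bound, i) shows that every object with a cold hit in $(t-1+\eta,t]$ is still in cache 1 at time $t$. Repeated hits for it in that interval are hits in cache 1. Cold hits in cache 1 have intensity $\kappa(c_0+U)\le9\delta n$, so there are $o(n)$ of them. Therefore $A(t-1,t]\le c_0+U(t)+o(n)$. ∎

### C. Proof of Lemma 2

By (R2), the number of cold requests in $(s,t]$ is $(t-s+o(1))N$. The same holds for the number of distinct cold objects requested. Let $B$ count the forwarded hot requests in $(s,t]$. Then
$$B=(1+o(1))\,NJ(s,t)+o(N).\tag{10}$$

*Parts i) and ii).* Only a cold request can increase $Nx$, and only a forwarded hot request can decrease it, in each case by one. This gives i). The number of distinct cold objects cached lies between $Nx$ and $Nx+c_0+U\le Nx+9\kappa N$. This bounds $a$, and (R2) gives (4).

*A counting bound.* Write $B=F+R$, where $F$ counts hot requests reaching the repository and $R$ counts hot hits in cache 2. Cut all forwarded requests in $(s,t]$ into consecutive blocks of $C_2$, the last possibly shorter.

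An object inserted in cache 2 remains there until its block ends, so it contributes at most once to $F$ in that block. By the end of the block it has either contributed to $R$, or is one of at most $8\kappa N$ hot objects outside cache 1. There are $O(1+B/N)$ blocks, so
$$F\le R+o(1)(N+B).\tag{11}$$

*Part iii).* There are no early evictions in $(s,t]$. Thus $R$ is at most $U(s)$ plus the number of late evictions, which is $o(N)$. By (11), $B=o(N)$. This proves the first two claims.

If $t-s\le3$, fewer than $C_2$ requests are forwarded, so every forwarded object remains in cache 2. All but at most $A(s,t]=o(N)$ of the requested cold objects are forwarded. This proves the third claim.

*Part iv).* By (10) and (11), $R\ge0.45\,NJ(s,t)\ge4.5N$. Each of these hits inserts an object in cache 1, where it stays for at least $1-\delta^2>t-s$. The $R$ objects are therefore distinct.

Since $R>C_2$, everything in cache 2 at time $t$ was forwarded after $s$. This bounds $\tau_2(t)$ and $x(t)$. Each of the $R$ objects was either in cache 2 at time $s$ or was fetched later, so $F\ge R-4N$. ∎

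### D. Proofs of Lemmas 3 and 4

*Lemma 3.* We work on the event of Lemmas 1 and 2. We first show that
$$\delta Z\le o(1).\tag{12}$$
Fix $\zeta>0$. If $\delta Z(r)\ge\zeta$, then (4) gives $\delta Z\ge\zeta/2$ on $[r-\delta,r]$. Thus $J(r-\delta,r)\ge10$, and $x(r)=o(1)$ by Lemma 2 iv).

Now suppose $\delta Z(t)\ge2\zeta$. Let $r$ be the earliest time in $[t-1,t]$ such that $\delta Z\ge\zeta$ on $(r,t]$. Then $\int_r^tx=o(1)$. If $r=t-1$, equation (4) gives $Z(t)<0$. Otherwise it gives $\delta Z(t)\le\delta Z(r)+o(1)\le\zeta+o(1)$. Both are contradictions, which proves (12).

Let $s$ be a flush, and put $f(v)=x(s-1+v)-v-\varepsilon$ for $v\in[0,1]$. By (4) and (12), $\int_0^1f\le o(1)$. By Lemma 2 i), $f(v')\le f(v)+o(1)$ for $v<v'$. Hence, for $r\in[0,1]$,
$$\int_r^1f\le(1-r)\int_0^1f+o(1)\le o(1).$$
Insert this bound and $x(s+v)\le x(s)+v+o(1)$ in (4). We obtain
$$\delta Z(s+r)\le\begin{cases}-(\varepsilon-x(s))\,r+o(1),&0\le r\le1,\\ r-1-\varepsilon+x(s)+o(1),&1\le r\le3.\end{cases}$$
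This proves the lower bound on $t^*$. Since $Z$ has jumps of size $1/n$, it also gives $Z\le-1/2$ on $(s+\zeta,t^*]$.

As $\zeta$ is arbitrary, Lemma 2 iii) now gives $x(t)\ge t-s-o(1)$ for $s\le t\le\min(t^*,s+3)$. By (4), $\delta Z(s+r)\ge r-1-\varepsilon-o(1)$ for $1\le r\le\min(t^*-s,3)$. This proves the upper bound on $t^*$. Finally, $x(t^*)\ge1+\varepsilon/2-o(1)\ge1$. ∎

*Lemma 4.* Put $L=10^4$ and $b=L+10L(9K+12)$. Consider two properties of the window.

- **(E1)** Every interval of length $L\delta$ on which $x\ge1/2$ contains at least $Ln/8$ cold hits.
- **(E2)** Every interval of length $b\delta$ on which $a\le3\varepsilon n/\delta$ contains at most $n/(8L)$ cold hits.

An interval in (E1) contains a grid interval of length $L\delta/2$, whose compensator is at least $Ln/4$. By (7), each grid interval fails with probability at most $e^{-Ln/32}\le e^{-310n}$.

For (E2), count only the hits that occur while $a\le3\varepsilon n/\delta$, and cover each interval by a grid interval of length $2b\delta$. By (7), each grid interval fails with probability at most
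$$\exp\Big(-\frac n{8L}\log\frac1{48\,e\,\varepsilon Lb}\Big).$$
Choose $\varepsilon_0$ to make this at most $e^{-310n}$. The number of grid intervals does not depend on $N$. For small $\delta$ and large $N$, properties (E1), (E2) and Lemmas 1–3 therefore all hold, except with probability at most $e^{-300n}$.

Work on this event, and let $s$ be a flush. By Lemma 3,
$$[t^*-1,\ t^*-1+b\delta]\subset[s,\ s+5\varepsilon/4].$$
There $x\le2\varepsilon$ and $a\le3\varepsilon n/\delta$, by Lemma 2 i) and ii). By (E2), the downward jumps of $Z$ during $[t^*,t^*+b\delta]$ total at most $1/(8L)$.

We claim that $Z\ge1/(4L)$ at some time in $[t^*,t^*+L\delta]$. Otherwise $J(t^*,t^*+L\delta)\le1/4+o(1)$, by Lemma 1 ii). Lemma 2 i) then gives $x\ge1/2$ on that interval. By (E1),
$$Z(t^*+L\delta)\ge-1+\frac L8-\frac1{8L}>1,$$
a contradiction.

It follows that $Z\ge1/(8L)$ on $[t^*+L\delta,s']$. Hence $J(t^*,s')\ge(b-L)/(8L)-o(1)\ge9K+12$. Lemma 2 iv) gives all the claims. ∎

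### E. Proof of Lemma 5

Let $\Omega$ be the event of Lemmas 1 and 2 for the window $[-10,10]$.

*A time to intervene.* We claim that on $\Omega$ some time in $[0,4]$ has both $x\ge1/4$ and $Z\ge-1$. Suppose not.

If $x<1/3$ on $[0,2]$, then (4) gives $Z<-1$ on $[1,2]$. Lemma 2 iii) gives $x(2)\ge1-o(1)$, a contradiction. So $x(s)\ge1/3$ for some $s\in[0,2]$.

Let $t$ be the first later time with $x<1/4$, or $s+2$ if that comes sooner. By our supposition, $Z\le-1/2$ on $(s,t]$. Lemma 2 iii) gives $x(t)\ge1/3-o(1)$, so $t=s+2$. It also gives $x(r)\ge r-s-o(1)$ on $[s,t]$. Then (4) gives $Z(t)>0$, again a contradiction.

Let $\rho$ be the first such time, with $\rho=4$ if there is none. It is a stopping time.

*The change of measure.* Put $\Gamma=64000$ and $d=\delta/200$. From time $\rho$, multiply by $\Gamma$ the request rate of every cold object currently in a cache. Restore the original rates after $\lceil24n\rceil$ cold hits or at time $\rho+d$, whichever comes first. Call the resulting law $\mathbb Q$. It agrees with $\mathbb P$ up to time $\rho$.

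The density $d\mathbb Q/d\mathbb P$ has a factor $\Gamma$ for each cold hit during the intervention, and a further factor $\exp(-(\Gamma-1)\int a)\le1$. Therefore
$$d\mathbb Q/d\mathbb P\le\Gamma^{24n+1}\le e^{270n}.$$
Since $\Omega$ holds w.o.p., $\mathbb Q(\Omega)\to1$ for small $\delta$.

On $\Omega$ we have $a\le5n/\delta$. By (7), with $\mathbb P$-probability tending to one, every interval of length $d+\delta$ in $[-1,4]$ contains at most $6n$ cold hits. The count in $(\rho-1,\rho-1+d+\delta]$ is determined before $\rho$, so it is at most $6n$ with $\mathbb Q$-probability tending to one. In that case, the downward jumps of $Z$ during $(\rho,\rho+d+\delta]$ total at most 6.

*The flush.* Suppose $Z<17$ on $[\rho,\rho+d]$. Then $J(\rho,\rho+d)\le17/200+o(1)$, so $x\ge1/8$ on this interval. An intervention lasting the full time $d$ then has $\mathbb Q$-compensator at least $\Gamma nd/(8\delta)=40n$. By (7), apart from an event of vanishing $\mathbb Q$-probability, at least $24n$ cold hits occur. This gives $Z(\rho+d)\ge-1+24-6=17$, a contradiction.

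Thus, with $\mathbb Q$-probability tending to one, $Z(r)\ge17$ for some $r\in[\rho,\rho+d]$. Then $Z\ge11$ on $[r,r+\delta]$, so $J(r,r+\delta)\ge10$. By Lemma 2 iv), the time $r+\delta\le5$ is a flush. ∎

### F. Proofs of Corollaries 1 and 2

*Corollary 1.* The proofs of Lemma 1, of (4), and of the first claim of Lemma 2 iii) use only $N/4\le C_2\le4N$. With $C_2=N/4$ we have $x\le1/4$, so (4) gives $Z<-1$ throughout. Hence w.o.p. at most $(1+o(1))N$ requests are forwarded in $(0,1]$.

The total number of requests in $(0,1]$, divided by $N$, is bounded in $L^2$ as $N\to\infty$. The exceptional event therefore contributes nothing to $\Phi/N$ in the limit. ∎

*Corollary 2.* Choose $\mu$ so that $qe^{-\mu\sigma/2}\le\delta$ and $q(1+\mu)e^{-\mu/4}\le1$, with $\sigma$ as in Appendix B. Among the original objects, cache 2 holds the $M(t)$ most recently forwarded, where $M(t)\ge4N$.

Fewer than $N/4$ requests are forwarded in any time $\sigma$, so every object still stays in cache 2 for at least $\sigma$ after a request there. By (R2), all but $o(N)$ local objects are requested in each grid interval of length $\sigma/2$. Thus w.o.p.
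$$4N\le M(t)\le4N+o(N).$$

Appendices B and C now apply with $M(t)$ in place of $C_2$, using blocks of $4N$ forwarded requests. The bounds on $Nx$ and $F$ change by $o(N)$, which their statements absorb. The remaining proofs are unchanged, so $\Phi\ge KN$.

In the timer model, local objects add $qN(1-e^{-\mu T_2})$ to the occupancy of cache 2. This term increases with $T_2$, is at most $qN$, and is at least $(q-1)N$ for $T_2\ge1/4$. Appendix A again gives a unique solution, with $T_2>1/4$. The original objects occupy at most $5N$ places, so their load is at most $20N$. Local objects add at most $qN\mu e^{-\mu/4}\le N$. ∎
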